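# The Price of Nesting GMRES: at Most a Logarithm per Level for Pseudospectra in a Half-Plane

Claude

*Autonomous unpublished manuscript*

Van der Vorst and Vuik derived the savings of their nested method GMRESR from the assumption that the product of the inner and outer iteration counts is close to the iteration count $m_g$ of full GMRES. We ask when nesting can have this property, with $m_g$ measured by the pseudospectral convergence rate. For every matrix with eigenvalues in the open right half-plane, and every sufficiently small tolerance $\delta$, we show that $L$ nested polynomial preconditioners can be chosen so that the loss is at most a factor $O(\log(1/\delta))$ per level. A recursive GMRESR scheme with shifted inner systems achieves this without locating the spectrum, and it tolerates small errors in the matrix vector products. When $\log(1/\delta)=m_g^{o(1)}$, it needs $m_g^{1+o(1)}$ products and vector operations and stores $m_g^{o(1)}$ vectors. For fixed polynomials the half-plane is the exact limit: in every wider sector there are normal matrices for which all nestings of low degree polynomials lose a power of $m_g$.

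KEY WORDS GMRESR; Nested iterations; Polynomial preconditioning; Pseudospectra; Green's function

## 1. Introduction

If full GMRES [18] takes $m_g$ steps to solve $Ax=b$, then it stores $m_g$ vectors and spends about $m_g^2$ vector operations on orthogonalization. In GMRESR [24], each of $m_{gr}$ outer steps is preconditioned by $m$ inner steps of GMRES. Van der Vorst and Vuik observed in a flow problem that

$$m\cdot m_{gr}\approx m_g. \tag{1.1}$$

Assuming (1.1), they showed that a suitable $m$ reduces the memory to $O(m_g^{1/2})$ vectors, or the number of vector operations to $O(m_g^{4/3})$. They also pointed out that the inner method could itself be GMRESR. If (1.1) held at all levels of such a recursion, then nearly all the overhead of full GMRES would disappear.

It is not evident that any nested method can satisfy (1.1). With a fixed inner polynomial, the residual polynomial is a composition with only $m+m_{gr}$ free coefficients, and it has to compete with an arbitrary polynomial of degree $m\cdot m_{gr}$. For intervals and discs this is possible, because Chebyshev polynomials and powers are closed under composition. Related results hold for inverse polynomial images [8]. Composite preconditioners are also used for general unsymmetric matrices [13], with Chebyshev estimates as a guide. We know of no published result of the form (1.1) that allows arbitrary gaps, clusters and departure from normality.

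The theory of flexible methods addresses other questions. The search spaces of FGMRES [17] are studied in [20], and GCRO [22] keeps the outer orthogonality in the inner iteration. The recent bounds of Güttel and Nyman [11], [12] are expressed in the inner residual norms, and give no comparison with full GMRES. Randomized sketching [14] is a different way to save orthogonalization work, and depends on a Krylov basis of acceptable condition.

In this paper $m_g$ is the number of steps that corresponds to the pseudospectral convergence rate of GMRES and to a tolerance $\delta$. We write $\ell=\log(1/\delta)$. Let $\|A\|\le1$, let $A$ be positive stable with distance at least $2\eta$ to instability, and let $\delta\le10^{-6}\eta^3$. We prove the following.

1. The GMRES polynomial can be replaced by a composition of $L$ polynomials whose degrees have product at most $32(32\ell)^{L-1}m_g$. The inner degrees may be prescribed, provided that they are at least $64\ell$, and they determine $L$ (Theorem 4.1). For $L=2$ this is (1.1) up to a factor $O(\ell)$.
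2. A deterministic, transpose-free recursion, in which the inner levels solve shifted systems, takes at most $4L(32\ell)^Lm_g$ matrix vector products. This includes the cost of finding the shifts (Theorem 4.2).

We also show that the first result becomes false if the half-plane is replaced by any wider sector (Theorem 6.1).

Two limitations should be kept in mind. For a particular right-hand side, GMRES in exact arithmetic may take fewer than $m_g$ steps; section 2 explains in which sense $m_g$ is sharp. Also, our bounds concern shifted inner systems, and we claim nothing for the unshifted method of [24].

Shifted matrices are familiar preconditioners [2], [7]. In the symmetric positive definite case it is known that a shift divides the square root of the condition number between an inner and an outer iteration. Our main step, Lemma 4.2, shows that the actual pseudospectral rate divides in the same way, whatever the shape of the pseudospectrum within the half-plane. In potential theory, inequalities of this kind are associated with Ancona [1].

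Section 2 defines $m_g$, and section 3 describes the algorithm. The convergence results are proved in section 4 and converted into estimates of work and memory in section 5. Wider sectors are the subject of section 6.

## 2. The iteration count of full GMRES

All norms are Euclidean or spectral, and $A+\sigma$ means $A+\sigma I$. The complex matrix $A$ includes any conventional preconditioner and is scaled so that $\|A\|\le1$. For $0<\eta\le\frac12$, let

$$\Lambda=\{z:\ z \text{ is an eigenvalue of } A+E \text{ for some } \|E\|\le\eta\}$$

be its pseudospectrum [23], and let $\Omega$ be the unbounded component of $\mathbb C\setminus\Lambda$. Then $\|(z-A)^{-1}\|\le1/\eta$ on $\overline\Omega$.

Let $g$ be the Green's function of $\Omega$ with pole at infinity, extended by zero. Every component of $\Lambda$ contains a disc of radius $\eta$ around an eigenvalue. Hence $g$ is continuous and

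$$g(z)=\text{constant}+\int\log|z-\theta|\,d\mu(\theta), \tag{2.1}$$

where $\mu$ is a probability measure on $\Lambda$. We refer to [15] for this and for other standard facts of potential theory. If $0\in\Omega$, then $e^{-g(0)}$ is the convergence factor associated with $\Lambda$ (see [6]), and we define

$$N=1/g(0),\qquad \ell=\log(1/\delta),\qquad m_g=N\ell .$$

For a square matrix $B$ put

$$\varepsilon_k(B)=\min\{\|p(B)\|:\ \deg p\le k,\ p(0)=1\}.$$

This bounds the relative residual of GMRES after $k$ steps. We estimate it by duality, in the manner of the Hahn–Banach proof of Runge's theorem.

**Lemma 2.1.** *For nonsingular $B$ there is a function $f$, analytic off the spectrum of $B$, with a zero of order at least $k+1$ at infinity, such that*

$$|f(0)|=\varepsilon_k(B),\qquad |f(\zeta)|\le\|B(\zeta-B)^{-1}\|.$$

*Proof* The number $\varepsilon_k(B)$ is the distance from $I$ to $\operatorname{span}\{B,\dots,B^k\}$. So there is a linear functional $\psi$ of norm at most one that vanishes on this span and has $\psi(I)=\varepsilon_k(B)$. Take $f(\zeta)=\psi(B(\zeta-B)^{-1})$. For large $\zeta$ this equals $\sum_{j>k}\psi(B^j)\zeta^{-j}$. ■

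The following lemma justifies the notation $m_g$. Its second part uses perturbed copies of $A$, in the spirit of Greenbaum's model for conjugate gradients in finite precision [10].

**Lemma 2.2.** *Let $0\in\Omega$ and $k\ge0$.*

*(a) We have $\varepsilon_k(A)\le\eta^{-1}e^{-(k+1)/N}$.*

*(b) There are a matrix $\operatorname{diag}(A+E_1,\dots,A+E_r)$, with all $\|E_i\|\le\eta$, and a right-hand side for which the relative GMRES residual after $k$ steps is at least $e^{-k/N}$.*

*Proof* (a) Take $f$ from Lemma 2.1 with $B=A$. The function $\log|\eta f|+(k+1)g$ is subharmonic in $\Omega$, bounded above near infinity and nonpositive on $\partial\Omega$. It is therefore nonpositive at $0$.

(b) The Bernstein–Walsh inequality gives $\max_\Lambda|p|\ge e^{-k/N}$ whenever $\deg p\le k$ and $p(0)=1$. By the minimax theorem and Carathéodory's theorem, there are finitely many $\lambda_i\in\Lambda$ and weights $\omega_i\ge0$ with sum one such that $\sum\omega_i|p(\lambda_i)|^2\ge e^{-2k/N}$ for all these $p$. Choose $E_i$ so that $A+E_i$ has eigenvalue $\lambda_i$, with unit eigenvector $y_i$. Use the right-hand side with blocks $\sqrt{\omega_i}\,y_i$. ■

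For $\delta\le\eta$, full GMRES thus reaches the tolerance within $2m_g$ steps, and no bound below $m_g$ holds for all the perturbed systems in (b). Chen et al. [5] obtain bounds of type (a) for Jordan domains by means of Faber polynomials. Their Theorem 1.7 implies that every transpose-free matrix vector algorithm needs of order $m_g$ products on the class of normal matrices with spectrum in $\Lambda$.

## 3. A shifted variant of recursive GMRESR

Level $j$ of the recursion solves systems with the matrix $A+\sigma_j$ in at most $m_j$ steps, and uses level $j-1$ as its preconditioner. Level 1 is ordinary GMRES. All shifts start at zero. A level that misses the tolerance increases its shift; we call this the *shift switch*. The outermost level is always the first one whose shift is zero.

**Shifted GMRESR algorithm**

```
1. Start:    Select δ and m_1, m_2, ... ; set σ_j = 0 for all j ≥ 1;
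2. Attempt:  J = min{ j : σ_j = 0 };
             x = ||b|| Solve(J, b/||b||); stop.

Solve(j, v), for a unit vector v:
    if j = 0, return v;
    if j > 1 and σ_j = σ_{j-1}, return Solve(j-1, v);
    v_1 = v;
    for k = 1, ..., m_j do
        z_k = Solve(j-1, v_k);
        w_k = A z_k + σ_j z_k;
        orthonormalize w_k against v_1, ..., v_k, so that
            [w_1, ..., w_k] = [v_1, ..., v_{k+1}] H_k;
        let y minimize ||e_1 - H_k y||;
        if ||e_1 - H_k y|| ≤ δ, return [z_1, ..., z_k] y;
    switch: σ_j = 2σ_j + δ; abandon all active calls; go to 2.
```

Here $H_k$ is a $(k+1)\times k$ Hessenberg matrix. The loop is written in Saad's flexible form [17], because a minimal residual iteration can stagnate for a positive stable matrix. If the Hermitian part of $A$ is positive definite, then the original outer loop of [24] can be used instead (Corollary 4.2).

## 4. Properties of nested iterations

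In this section and the next we assume that

$$\|(A-z)v\|\ge2\eta\|v\|\quad\text{for all } v \text{ and all } \operatorname{Re}z\le0,\qquad 0<\delta\le10^{-6}\eta^3. \tag{4.1}$$

Every matrix with eigenvalues in the open right half-plane satisfies the first condition for some $\eta>0$. A sufficient condition is $\frac12(A+A^*)\ge2\eta I$. We have not tried to optimize the constants.

By (4.1), $\Lambda$ lies in $\{\operatorname{Re}z\ge\eta,\ |z|\le\frac32\}$. For $\sigma\ge0$ we write $G(\sigma)=g(-\sigma)$, which is the convergence rate for $A+\sigma$. The geometry of the half-plane enters through the first lemma, and above all through its part (c).

**Lemma 4.1.** *(a) If $0\le\sigma\le\tau$, then $G(\sigma)\le G(\tau)\le\dfrac{\tau+\eta}{\sigma+\eta}\,G(\sigma)$.*

*(b) We have $G(3)\ge\log2$ and $1/\ell\le N\le6/\eta$.*

*(c) If $\tau>0$ and $|z+\tau|\le2\tau$, then $g(z)\le5G(\tau)$.*

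*Proof* (a) Monotonicity follows from (2.1). The other inequality is Harnack's inequality in the half-plane $\operatorname{Re}z<\eta$.

(b) Comparison with the disc $|z|\le\frac32$ gives $G(3)\ge\log2$, and then (a) gives $G(0)\ge\eta/6$. Comparison with a disc of radius $\eta$ around an eigenvalue gives $G(0)\le\log(1/\eta)\le\ell$.

(c) Write $z=x+iy$, so that $|x|\le3\tau$ and $|y|\le2\tau$, and put $z'=-3\tau+iy$. Every $\theta\in\Lambda$ has positive real part, so $|z-\theta|\le|z'-\theta|$. Hence $g(z)\le g(z')$ by (2.1). In the left half-plane, the pseudohyperbolic distance between $z'$ and $-\tau$ is

$$d=\Big(\frac{4\tau^2+y^2}{16\tau^2+y^2}\Big)^{1/2}\le\sqrt{2/5}.$$

Harnack's inequality gives $g(z')\le\frac{1+d}{1-d}G(\tau)\le5G(\tau)$. ■

We can now prove the central estimate: preconditioning $A+\sigma$ by $A+\tau$ multiplies the rate by at least $1/(8G(\tau))$. Up to a constant, this factor is the number of steps per digit that GMRES spends on $A+\tau$. The absence of a preconditioner is denoted by $\tau=\infty$, with the convention $G(\infty)=1$.

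**Lemma 4.2.** *Let $\|\tilde A-A\|\le\eta/2$, $\|E\|\le\eta/200$ and $0\le\sigma\le7$. Let either $\tau=\infty$ and $B=\tilde A+\sigma$, or $0<\tau\le7$, $\sigma\le\tau/2$ and $B=(\tilde A+\sigma)(\tilde A+\tau)^{-1}$. Then $\|(B+E)^{-1}\|\le200/\eta$ and*

$$\varepsilon_k(B+E)\le\frac{200}{\eta}\exp\Big(-\frac{(k+1)\,G(\sigma)}{8\,G(\tau)}\Big). \tag{4.2}$$

*Proof* On $\overline\Omega$ we have $\|(z-\tilde A)^{-1}\|\le2/\eta$. First let $\tau$ be finite, and put

$$U=\Omega\cap\{|z+\tau|<2\tau\},\qquad \zeta=\zeta(z)=\frac{z+\sigma}{z+\tau}.$$

Both $-\sigma$ and $-\tau$ belong to $U$. For $z\in\overline U\setminus\{-\tau\}$,

$$(\zeta-B)^{-1}=\frac{z+\tau}{\tau-\sigma}\,(\tilde A+\tau)(z-\tilde A)^{-1}.$$

Here $\|\tilde A+\tau\|\le9$, $|z+\tau|\le4(\tau-\sigma)$ and $|z+\sigma|\le5(\tau-\sigma)$. Therefore

$$\|(\zeta-B)^{-1}\|\le72/\eta,\qquad \|\zeta(\zeta-B)^{-1}\|\le90/\eta .$$

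By a Neumann series, these bounds at most double when $B$ is replaced by $B+E$. The choice $z=-\sigma$ gives the bound for the inverse. Moreover,

$$\|(B+E)(\zeta-B-E)^{-1}\|\le1+180/\eta\le200/\eta .$$

Take $f$ from Lemma 2.1 for $B+E$, and put $F(z)=\eta f(\zeta(z))/200$. Then $|F|\le1$ on $\overline U$, and $F$ has a zero of order at least $k+1$ at $-\tau$. Consequently

$$u(z)=\log\Big|F(z)\Big(\frac{\tau}{z+\tau}\Big)^{k+1}\Big|+\frac{(k+1)\,g(z)}{8\,G(\tau)}$$

is subharmonic in $U$ and upper semicontinuous on $\overline U$.

A boundary point of $U$ lies in $\Lambda$ or on the circle $|z+\tau|=2\tau$. In the first case $g(z)=0$ and $|z+\tau|\ge\tau$, so $u(z)\le0$. In the second case Lemma 4.1(c) gives $u(z)\le(k+1)(\frac58-\log2)<0$. Hence $u(-\sigma)\le0$. Since $\zeta(-\sigma)=0$ and $\tau/(\tau-\sigma)\ge1$, this proves (4.2).

For $\tau=\infty$, take $\zeta=z+\sigma$. On $\overline\Omega$ we have $\|(\zeta-B-E)^{-1}\|\le3/\eta$, and $\|B+E\|\le9$. The proof of Lemma 2.2(a), evaluated at $-\sigma$, gives the stronger bound $(27/\eta)e^{-(k+1)G(\sigma)}$. ■

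Next we distribute the work over the levels. Let $m_1,m_2,\ldots$ be any integers with $m_j\ge64\ell$, and define

$$N_0=1,\qquad N_j=\prod_{i=1}^j\frac{m_i}{32\ell},\qquad L=\min\{j\ge1:\ N_j\ge N\},$$

$$k_j=m_j\quad(j<L),\qquad k_L=\lfloor32\ell N/N_{L-1}\rfloor\le m_L .$$

Then $1\le k_j\le32m_g$ and

$$k_1k_2\cdots k_L\le(32\ell)^LN=32(32\ell)^{L-1}m_g . \tag{4.3}$$

Since $N_j\ge2^j$, Lemma 4.1(b) gives $L\le1+\log_2(6/\eta)\le7/\eta$. From $32m_g\le192\ell/\eta$, $\ell\le3\delta^{-1/3}$ and (4.1) we also obtain

$$\sqrt k\,\delta\le24\,\delta^{5/6}\eta^{-1/2}\le\eta^2/4000\qquad\text{for } k\le32m_g. \tag{4.4}$$

For $0<h\le\eta$ let $\Sigma_h=\{0,h,3h,7h,\dots\}$. The shifts of the algorithm lie in $\Sigma_\delta$. Any two points $\sigma<\tau$ of $\Sigma_h$ satisfy $\sigma\le\tau/2$. Each of these grids contains shifts for which all levels succeed.

**Lemma 4.3.** *There are $7\ge s_1>\dots>s_L=0$ in $\Sigma_h$ with the following property. In Lemma 4.2 take $\sigma=s_j$. Take $\tau=\infty$ if $j=1$, and any $\tau\in\Sigma_h$ with $s_j<\tau\le s_{j-1}$ if $j>1$. Then $\varepsilon_{k_j}(B+E)\le\delta$.*

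*Proof* Let $s_j$ be the smallest grid point with $G(s_j)\ge1/N_j$. Since $1/N_j\le\frac12<G(3)$, we have $s_j\le7$. By the definition of $L$, $s_L=0$ and $s_j>0$ for $j<L$.

For $j<L$ let $s'$ be the grid point that precedes $s_j$. Lemma 4.1(a) gives $G(s_j)\le2G(s')<2/N_j$. It also gives $G(s')\ge1/(2N_j)\ge1/N_{j+1}$, so that $s_{j+1}<s_j$.

For the stated $\tau$ we thus have $G(\tau)\le2/N_{j-1}$. Together with $G(s_j)\ge1/N_j$ and $G(s_L)=1/N$, this shows that

$$k_j+1\ge16\ell\,G(\tau)/G(s_j).$$

The right-hand side of (4.2) is then at most $200\delta^2/\eta\le\delta$. ■

Our first theorem concerns fixed polynomials. Each $\varphi_j$ is an ordinary polynomial preconditioning of the matrix produced by the previous level, and the shifts appear only in the proof.

**Theorem 4.1.** *Assume (4.1), and let all $m_j\ge64\ell$. There are polynomials $\varphi_1,\dots,\varphi_L$ with $\varphi_j(0)=0$ and $\deg\varphi_j\le k_j$ such that*

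$$\|I-(\varphi_L\circ\dots\circ\varphi_1)(A)\|\le\delta .$$

*The degree of the composition is at most $32(32\ell)^{L-1}m_g$.*

*Proof* Use Lemma 4.3 with $h=\eta$, so that $s_j\ge\eta$ for $j<L$. Put $X_0=A_0=A$. We construct $X_j=\varphi_j(X_{j-1})$ in such a way that, for $1\le j<L$,

$$X_j=A_j(A_j+s_j)^{-1}\quad\text{with}\quad\|A_j-A_{j-1}\|\le3\delta/\eta . \tag{4.5}$$

Since $3L\delta/\eta\le\eta/2$, all the $A_j$ remain within $\eta/2$ of $A$.

At stage $j$, let $B$ be the matrix of Lemma 4.2 with $\tilde A=A_{j-1}$, $\sigma=s_j$ and $\tau=s_{j-1}$, where $s_0=\infty$. It is an affine function of $X_{j-1}$:

$$B=X_0+s_1\quad(j=1),\qquad B=\frac{s_j}{s_{j-1}}+\Big(1-\frac{s_j}{s_{j-1}}\Big)X_{j-1}\quad(j>1).$$

By Lemma 4.3 there is a polynomial $q$ of degree less than $k_j$ such that $R=I-Bq(B)$ has norm at most $\delta$. Define

$$X_j=X_{j-1}\,q(B)=A_{j-1}(A_{j-1}+s_j)^{-1}(I-R).$$

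This has the required form $\varphi_j(X_{j-1})$. For $j=L$ it equals $I-R$, which is the assertion.

For $j<L$ put $K=I+A_{j-1}R/s_j$ and $A_j=A_{j-1}(I-R)K^{-1}$. All these matrices commute, and $A_j+s_j=(A_{j-1}+s_j)K^{-1}$. This gives the identity in (4.5). The estimate in (4.5) follows from

$$A_j-A_{j-1}=-A_{j-1}(I+A_{j-1}/s_j)RK^{-1},$$

because $\|A_{j-1}\|\le\frac54$, $\|I+A_{j-1}/s_j\|\le7/(4\eta)$ and $\|K^{-1}\|\le1.1$. ■

With two levels and $m_2$ sufficiently large we obtain a form of (1.1).

**Corollary 4.1.** *Assume (4.1). For every integer $m\ge64\ell$ there is a polynomial $q$ of degree less than $m$ such that GMRES for $Aq(A)$ reduces every residual by a factor $\delta$ within $\max(1,\,1024\,\ell\,m_g/m)$ steps.*

The algorithm of section 3 knows neither these polynomials nor the shifts $s_j$. We show that its own shifts never pass the $s_j$, so that only a few attempts can fail. As in [19] and [21], inexact preconditioning is treated as a perturbation of the matrix.

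**Theorem 4.2.** *Assume (4.1), and let all $m_j\ge64\ell$. Suppose that each product $Az$ is computed with an arbitrary error of norm at most $\delta^2\|z\|$, and that all other operations are exact. Then shifted GMRESR does not break down, and it returns $x$ with $\|b-Ax\|\le2\delta\|b\|$. It uses at most $L$ levels and $2L\ell$ attempts, and*

*(a) at most $4L(32\ell)^Lm_g$ matrix vector products;*

*(b) $O\big(L\ell\sum_{j\le L}k_j^2\,k_{j+1}\cdots k_L\big)$ inner products and vector updates;*

*(c) memory for $O(\sum_{j\le L}k_j)$ vectors and $O(\sum_{j\le L}k_j^2)$ scalars.*

*Proof* Take the $s_j$ from Lemma 4.3 with $h=\delta$, and put $\sigma_0=\infty$. We show that throughout the computation

$$\sigma_1\ge\sigma_2\ge\cdots,\qquad \sigma_j\le s_j\quad(j\le L). \tag{4.6}$$

This is true at the start. Assuming it for one attempt, we prove by induction on $j\le L$ that a call Solve$(j,v)$ has three properties.

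- It takes at most $k_j$ steps and does not break down.
- If it returns $z$, then $\|v-(A+\sigma_j)z\|\le2\delta$.
- If it executes its own switch, then $\sigma_j<s_j$ and $\sigma_j<\sigma_{j-1}$.

If $\sigma_j=\sigma_{j-1}$, these follow from the induction hypothesis. Otherwise let $B$ be the matrix of Lemma 4.2 with $\tilde A=A$, $\sigma=\sigma_j$ and $\tau=\sigma_{j-1}$, and consider a completed step $k\le k_j$. For $i\le k$ we have

$$w_i=(A+\sigma_j)z_i+f_i=B(v_i+d_i)+f_i ,$$

where $f_i$ is the error in the product. For $j=1$ we have $d_i=0$ and $z_i=v_i$. For $j>1$ the induction hypothesis gives $\|d_i\|\le2\delta$, and (4.1) gives $\|z_i\|\le1/\eta$ and $\|B\|\le4/\eta$. In both cases $\|f_i\|\le\delta^2/\eta$ and $\|w_i-Bv_i\|\le9\delta/\eta$.

Define $E=\sum_{i\le k}(w_i-Bv_i)v_i^*$. By (4.4),

$$\|E\|\le9\sqrt k\,\delta/\eta\le\eta/200 .$$

Since $(B+E)v_i=w_i$, the first $k$ steps are exactly those of GMRES for $B+E$. This matrix is nonsingular by Lemma 4.2. A zero subdiagonal element of $H_k$ therefore implies a zero least squares residual, and the call returns.

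The vector $H_ky$ is an orthogonal projection of $e_1$, so that $\|y\|\le\|(B+E)^{-1}\|\le200/\eta$. If the call returns $z$ at step $k$, then by (4.4)

$$\|v-(A+\sigma_j)z\|\le\delta+\Big\|\sum_iy_if_i\Big\|\le\delta+200\sqrt k\,\delta^2/\eta^2\le2\delta .$$

If $\sigma_j=s_j$, then Lemma 4.3 shows that the stopping test is satisfied no later than at step $k_j$, so the call does not execute its own switch. This applies in particular to $j=L$. For $j<L$ the number of steps is at most $m_j=k_j$ in any case. The induction is complete.

A switch moves $\sigma_j$ to the next point of $\Sigma_\delta$, so the third property preserves (4.6). Hence $\sigma_L$ stays zero, and each lower level switches at most $\log_2(1+7/\delta)\le2\ell$ times. There are at most $1+2(L-1)\ell\le2L\ell$ attempts.

In one attempt, level $j$ takes at most $k_jk_{j+1}\cdots k_L$ steps in total. Each step costs one product and $O(k_j)$ vector operations. By (4.3), an attempt costs at most $2(32\ell)^LN$ products. This proves (a) and (b). Only one call per level is active at any time, which proves (c). ■

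In the original GMRESR loop, the inner method is applied to the current residual $r_i$ and gives a direction $u_i$. The residual is then minimized over all directions obtained so far. With shifts this reads

$$u_i=\|r_i\|\,\mathrm{Solve}(j-1,r_i/\|r_i\|),\qquad r_{i+1}=(I-P_i)v,$$

where $r_0=v$ and $P_i$ is the orthogonal projection onto $(A+\sigma_j)\operatorname{span}\{u_0,\dots,u_i\}$.

**Corollary 4.2.** *If in addition $\frac12(A+A^*)\ge2\eta I$ and the products are exact, then Theorem 4.2 remains true with the original GMRESR loop, stopped when $\|r_{i+1}\|\le\delta$, at all levels $j>1$.*

*Proof* Only the construction of $E$ changes. Now $\|B\|\le1$ and $\|I-B\|\le\tau/(\tau+2\eta)\le1-\eta/4$. We have $(A+\sigma_j)u_i=Br_i+d_i$ with $\|d_i\|\le\delta\|r_i\|$. The minimization property gives $\|r_{i+1}\|\le(1-\eta/5)\|r_i\|$. So there is no breakdown, and

$$\|r_i-r_{i+1}\|^2=\|r_i\|^2-\|r_{i+1}\|^2\ge\tfrac15\eta\|r_i\|^2 .$$

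The vectors $r_0-r_1,\dots,r_{k-2}-r_{k-1},r_{k-1}$ are nonzero and mutually orthogonal. Define $Er_i=d_i$ for $i<k$, and $E=0$ on the orthogonal complement of these residuals. Evaluation on the orthogonal basis and (4.4) give $\|E\|\le2\delta\sqrt{5k/\eta}\le\eta/200$.

Since $(A+\sigma_j)u_i=(B+E)r_i$, the $k$ independent vectors $r_0,\dots,r_{k-1}$ span the $k$th Krylov subspace for $B+E$ and $v$. Thus $r_k$ is the GMRES residual for $B+E$, and the previous proof applies. ■

## 5. The choice of the $m_j$

Let $N\ge1$. We consider three choices in Theorem 4.2.

For small memory with two levels, take all $m_j=\lceil64\ell N^{1/2}\rceil$. For little work with two levels, take $m_1=\lceil64\ell N^{1/3}\rceil$ and $m_2=\lceil64\ell N^{2/3}\rceil$. In both cases $L\le2$. Like the choices in [24], these require an estimate of $m_g$.

The third choice depends on $\delta$ only. Put $\lambda=\lceil32\ell\rceil$ and $m_j=\lambda^{j+1}$. Then $N_j\ge\lambda^{j(j+1)/2}$, and $N_{L-1}\le N$ gives

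$$\lambda^{L-1}\le Q:=\exp\sqrt{2\log N\,\log\lambda}.$$

It follows that $(32\ell)^L\le\lambda Q$ and $\sum k_j\le2\lambda^2Q$. Also $k_1\le\lambda^2$ and $k_j\le\lambda k_{j-1}$, so each term of the sum in Theorem 4.2(b) is at most $\lambda^2k_1\cdots k_L$. Since $L=O(\ell)$, we obtain the bounds in Table 1.

Table 1. Upper bounds under (4.1), up to constants and fixed powers of $\ell$

| Method | matvec | Vector operations | Memory vectors |
|---|---|---|---|
| full GMRES | $m_g$ | $m_g^2$ | $m_g$ |
| two levels, chosen for memory | $m_g$ | $m_g^{3/2}$ | $m_g^{1/2}$ |
| two levels, chosen for work | $m_g$ | $m_g^{4/3}$ | $m_g^{2/3}$ |
| recursion with $m_j=\lambda^{j+1}$ | $Qm_g$ | $Qm_g$ | $Q$ |

The two middle rows contain the exponents $1/2$ and $4/3$ predicted in [24]. For a family of problems with $N\to\infty$ and $\ell=m_g^{o(1)}$ we have $Q=m_g^{o(1)}$. The last row then gives $m_g^{1+o(1)}$ products and vector operations, with memory for $m_g^{o(1)}$ vectors and scalars. None of the bounds involves the order of $A$.

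If several right-hand sides are given, the shifts can be kept, because (4.6) does not depend on $b$. There are then fewer than $2L\ell$ failed attempts for all systems together.

## 6. Spectra outside a half-plane

By Theorem 4.1, for every fixed $L$ and $N\ge1$ there is a composition whose degrees have sum $O(\ell N^{1/L})$ and product $O(\ell^LN)$. We now show that this fails in every sector wider than a half-plane, for all choices of the polynomials. In the example, the only easy passage from infinity to the origin leads through an irregular row of eigenvalues. A general polynomial can exploit all the gaps in this row, but a composition has too few coefficients to do so.

We use three known results.

- *Sign patterns* (a form of Warren's theorem, see [9]). For $r\ge p$, a system of $r$ real polynomials of degree at most $d$ in $p$ variables has at most $(8edr/p)^p$ sign patterns.
- *Nets* [3]. Consider a family of subsets of a probability space with Vapnik–Chervonenkis dimension at most $V\ge1$, subject to a mild measurability condition that semialgebraic families satisfy. For every $\nu\ge2$ there are $\nu$ points that meet each member of measure greater than $CV\log\nu/\nu$.
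- *Remez's inequality* [4], [16]. If a real polynomial of degree $d$ has modulus at most one on a subset of $[0,1]$ of measure $1-\xi$, then its modulus on $[0,1]$ is at most $\big((1+\sqrt\xi)/(1-\sqrt\xi)\big)^d$.

**Theorem 6.1.** *For every $\alpha\in(\pi/2,\pi)$ there are $\gamma>0$ and a sequence of pairs $(A,\eta)$ with the following properties. The matrix $A$ is diagonal, with eigenvalues in $\{2\eta\le|z|\le1,\ |\arg z|\le\alpha\}$. Along the sequence, $N$ is finite, $N\to\infty$ and $\log(1/\eta)=O(\log N)$. If any number of polynomials $\varphi_j$, with $\varphi_j(0)=0$ and degrees $d_j\ge1$, satisfy*

$$\|I-(\varphi_L\circ\dots\circ\varphi_1)(A)\|\le\tfrac12\qquad\text{and}\qquad\sum_jd_j\le N^\gamma,$$

*then $\prod_jd_j\ge N^{1+\gamma}$.*

*Proof* Positive constants $c,C$ depend on $\alpha$ only, and $\rho>0$ is a small parameter that tends to zero. Put

$$a=\frac{\pi}{2\alpha}<1<\beta=\frac{\pi}{2(\pi-\alpha)},\qquad t=\tfrac56(\beta-a),$$

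$$\nu=\lceil\rho^{-t}\rceil,\qquad S=\lceil\nu^{1/6}\rceil,\qquad\eta=\rho^2/\nu,$$

$$\Gamma=\{re^{\pm i\alpha}:\rho\le r\le1\},\qquad T=\{e^{i\theta}:|\theta|\le\alpha\}.$$

*(i) The matrix.* Let $\mathcal F$ be the family of polynomials $P=1-\varphi_L\circ\dots\circ\varphi_1$ with $\varphi_j(0)=0$, $\sum d_j\le S$ and $\prod d_j\le\rho^{-\beta}$. There are at most $2^S$ sequences of degrees. For each of them, and fixed $z$, the number $|P(z)|^2$ is a polynomial of degree at most $2S\rho^{-\beta}$ in at most $2S$ real parameters.

If the sets $\{z\in T:|P(z)|>\frac34\}$, $P\in\mathcal F$, shatter $r\ge2S$ points, then the bound for sign patterns gives $2^r\le2^S(C\rho^{-\beta}r)^{2S}$. Their Vapnik–Chervonenkis dimension is therefore at most $CS\log(1/\rho)$. For small $\rho$ we have $CS\log(1/\rho)\log\nu/\nu\le\xi:=\nu^{-4/5}$. So there are $\nu$ points of $T$ that meet each of these sets whose length exceeds $\xi$.

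The eigenvalues of $A$ are these points together with a finite subset of $\Gamma$. We take this subset so fine that $\Gamma\subset\Lambda$, and that every polynomial of degree at most $\rho^{-\beta}$ which is bounded by $\frac12$ on it is bounded by $\frac34$ on $\Gamma$. This is possible by Markov's inequality. The set $\Lambda$ consists of the discs of radius $\eta$ around the eigenvalues.

*(ii) An estimate at the origin.* Let $u\ge0$ be continuous and subharmonic in $\mathbb C$, with $u=0$ on $\Gamma$ and $u(z)\le\log|z|+O(1)$ at infinity. Comparison with the Green's function of a segment in $\Gamma$ shows that $u\le C$ on the unit disc. We claim that

$$u(0)\le C\Big(\rho^a\int_Tu\,|dz|+\rho^\beta\Big). \tag{6.1}$$

The rays $\arg z=\pm\alpha$ divide the unit disc into two sectors, which $z^a$ and $(-z)^\beta$ map onto a half-disc. In the half-disc, the harmonic measure at a point $w$ with $|w|\le\frac12$ has density at most $C|w|$ on the semicircle, by odd reflection of the Poisson kernel. It gives mass at most $Cr/|w|$ to the part of the diameter within distance $r$ of the centre, by comparison with the half-plane. For fixed $R>1$, small $\rho$ and $|z|=R\rho$ we obtain

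$$u(z)\le CR^{-a}\max_{|z'|\le\rho}u(z')+C(R\rho)^a\int_Tu\,|dz'|+C(R\rho)^\beta .$$

Fix $R$ with $CR^{-a}\le\frac12$. Since $\max_{|z|\le\rho}u\le\max_{|z|=R\rho}u$, the first term can be absorbed, and (6.1) follows.

*(iii) The size of $N$.* The eigenvalues divide the arc $|\theta|\le\frac12$ of $T$ into at most $\nu+1$ gaps. The gaps of length $l_i\ge8\eta$ have total length at least $\frac12$, so their lengths satisfy $\sum l_i^2\ge c/\nu$.

Let $z_i$ be the midpoint of such a gap. The disc of radius $l_i/3$ around $z_i$ lies in $\Omega$. From $g(z)\ge\log(|z|/(1+\eta))$ we get $g((1+l_i/4)z_i)\ge cl_i$. By Harnack's inequality, $g\ge cl_i$ on the disc of radius $l_i/4$ around $z_i$. These discs are disjoint, and each cuts an arc of length at least $cl_i$ from the circle $|z|=1-\eta$. The integral of $g$ over the part $|\arg z|\le\frac12$ of that circle is thus at least $c/\nu$.

The sector $|z|<1-\eta$, $|\arg z|<\alpha-\rho$ lies in $\Omega$. A scaled power with exponent $a+O(\rho)$ maps it onto a half-disc. There the harmonic measure at a real point $0<w\le\frac12$ has density at least $cw\cos\phi$ at $e^{i\phi}$, again by reflection. Hence $g(\rho/2)\ge c\rho^a/\nu$, and Harnack's inequality in $|z|<3\rho/4$ gives $g(0)\ge c\rho^a/\nu$. Combining this with (6.1) for $u=g$, we find

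$$c\rho^{-a}\le N\le C\rho^{-a-t}. \tag{6.2}$$

In particular $N\to\infty$ and $\log(1/\eta)=O(\log N)$.

*(iv) The degree of a composition.* Let $P\in\mathcal F$ have degree $d$ and satisfy $\|P(A)\|\le\frac12$. By (i), $|P|\le\frac34$ on $\Gamma$, and also on $T$ outside a set of length at most $\xi$.

Write $P(z)=\kappa\prod(z-\theta_i)$. For $z_0\in T$ define the real polynomial

$$p(r)=|\kappa|\prod(r-|\theta_i-z_0|).$$

Then $|p(0)|=|P(z_0)|$ and $|p(|z-z_0|)|\le|P(z)|$. The map $z\mapsto|z-z_0|$ does not increase length, and the image of $T$ contains $[0,1]$. So $|p|\le\frac34$ on a subset of $[0,1]$ of measure at least $1-\xi$.

Put $u=d^{-1}\max(0,\log|4P/3|)$. Remez's inequality gives $u(z_0)\le C\sqrt\xi$ for every $z_0\in T$, and therefore

$$\int_Tu\,|dz|\le C\xi^{3/2}=C\nu^{-6/5}\le C\rho^{\beta-a}.$$

Since $u(0)=d^{-1}\log\frac43$, inequality (6.1) yields $d\ge c\rho^{-\beta}$. Compositions of degree greater than $\rho^{-\beta}$ satisfy this bound trivially.

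Finally, $a+t<\beta$. By (6.2) we can choose $\gamma>0$ so that $N^\gamma\le S$ and $N^{1+\gamma}\le c\rho^{-\beta}$ for all small $\rho$. ■

Theorem 6.1 concerns one fixed polynomial per level. It does not cover methods that use a new polynomial in every inner call, since these have many more free coefficients.

## 7. Conclusions

For positive stable matrices and sufficiently small tolerances, nesting need cost no more than a logarithmic factor per level, measured against the pseudospectral rate of full GMRES. This holds for fixed polynomial preconditioners and for a GMRESR recursion that finds its own shifts. Two levels give the exponents for work and memory predicted by Van der Vorst and Vuik. When $\log(1/\delta)=m_g^{o(1)}$, deeper recursion gives almost linear work with subpolynomial memory. For fixed polynomials, the half-plane cannot be enlarged to a wider sector.

Our constants and inner tolerances are conservative, and we have not tested the scheme numerically. It remains open whether the logarithmic loss per level is necessary, and whether looser inner tolerances allow the same bounds.
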